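# A subcubic projection algorithm for approximating the bounding box of a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest box containing a polytope $Ax=b,\ x\ge\mathbf 0$, in $n$ variables is determined by $2n$ linear programs. We approximate it much faster than these programs can be solved one by one with known methods. Suppose that we are given a positive solution $x^0$ and a number $\rho\ge2$ such that $x\le\rho x^0$ for all solutions $x$. Then all sides of the box can be found with relative error $\varepsilon$ in $\tilde O(n^{(3+\omega)/2}/\varepsilon)+O(n^\omega\log\rho)$ expected operations of exact arithmetic. Here $O(n^\omega)$, $2<\omega\le3$, is the cost of matrix multiplication. For fixed $\varepsilon$ and polynomially bounded $\rho$ this gives $O(n^{2.69})$. The main tool is a deterministic procedure which, using one projection matrix, approximately maximizes any linear function over the polytope in $\tilde O(n^2/\varepsilon)$ operations.

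## 1 Introduction

This paper is about a box that appears in the analysis of Chubanov's projection algorithm [5]. That algorithm looks for a positive solution of $Ax=\mathbf 0$. Its number of rescalings is bounded in terms of the volume of the smallest box containing all solutions in the unit cube. Each rescaling halves an upper bound on one side of this box. However, the algorithm stops at the first positive solution and never certifies that its bounds are tight. We ask what it costs to find the box itself. Does every side need a linear program of its own, or can one projection matrix serve all of them?

In practice such boxes are computed by solving the programs one after another, with heuristic savings. This is known as bound tightening in global optimization [9] and as flux variability analysis in biology [11]. One dense program can be solved in about $n^\omega$ operations (see Cohen, Lee, and Song [6] and the recent paper [17]), so the box costs about $n^{\omega+1}$. We know of no better published bound, even for an approximation within a factor of 2. The analytic center [14] gives the maxima of the variables only within a factor of $n$. From that center, the standard estimate for the mirror-prox method [12] is about $n/\varepsilon$ matrix-vector products per objective, which leads to $n^{\omega+1}$ again. For the related $\ell_1$ sensitivities, Padmanabhan, Woodruff, and Zhang [13] save a factor of $\alpha$ in the number of programs, but lose a factor of $\alpha$ in accuracy.

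Our basic procedure splits a positive vector $w$ into a primal part $x$ and a dual part $y$. It changes $w_j$ multiplicatively according to the recent averages of $x_j$ and $y_j$. Every component has its own clock, and the large components are changed more often than the small ones. As in [5], a change costs $O(n)$ operations with one column of the projection matrix. Only $\tilde O(n/\varepsilon)$ changes are needed.

The splitting of $w$ comes from the methods of Lions and Mercier [10], and the use of the total weight as a potential comes from multiplicative weights methods such as [8]. The closest earlier work is that of Carmon, Jin, Sidford, and Tian [2] on randomized coordinate methods for matrix games whose rows and columns have small Euclidean norms. Projection matrices are of this kind, so a randomized analogue of our bound for one objective can be derived from their results. Their methods also alternate exact matrix-vector products with cheap steps, as we do in Section 3.1, and may give another route to the exponent obtained there. Our basic procedure uses no sampling.

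All our results assume that $x^0$ and $\rho$ are given as in the abstract, and they follow a deterministic preprocessing in $O(n^\omega\log\rho)$ time. In Section 2 we show that any linear function can then be maximized, with an error of at most $\varepsilon$ times its range, in deterministic $\tilde O(n^2/\varepsilon)$ time. For fixed $\varepsilon$, the whole box therefore costs no more than an ordinary Gaussian elimination, up to logarithmic factors. In Section 3 we treat any $2n$ objectives together in expected time $\tilde O(n^{(3+\omega)/2}/\varepsilon)$. We also show that the box itself supplies a good rescaling. This gives a deterministic algorithm that approximates the maxima of all variables in $\tilde O(n^{\omega+1/2}/\varepsilon)$ time.

## 2 Algorithm for a single objective

All vectors are columns. We write $\mathbf 1$ for the vector of ones, $\mathbf e_j$ for the $j$th unit vector, and $\|\cdot\|$ for the Euclidean norm. The running time counts arithmetic operations, comparisons, and square roots of real numbers. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ time. One may take $\omega=2.376$ [7]. A nonsingular matrix can be inverted within the same bound [1]. The symbol $\tilde O$ hides powers of $\log(n/\varepsilon)$, where $0<\varepsilon<1$.

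Let
$$K=\{x\mid Ax=b,\ x\ge\mathbf 0\},$$
where $A$ is a real $m\times n$ matrix of rank $m$ and $n\ge2$. We are given $x^0\in K$ with $x^0>\mathbf 0$, and $\rho\ge2$ such that $x\le\rho x^0$ on $K$. Let $L$ be the null space of $A$. The orthogonal projection onto $L$ has the matrix $P=I-A^T(AA^T)^{-1}A$, which can be computed in $O(n^\omega)$ time.

We call a positive point $g\in K$ *$\beta$-central* if
$$\sum_j x_j/g_j\le\beta n\quad\text{for all }x\in K.$$
To *rescale by* $g$ means to multiply the $j$th column of $A$ by $g_j$ for each $j$. This maps $g$ to $\mathbf 1$.

### 2.1 Basic procedure

Fix vectors $p$ and $q$. By a *pair* we mean $(x,y)$ with $x\in p+L$ and $y\in q+L^\perp$. Every vector $w$ is the sum of the members of exactly one pair, namely
$$x(w)=p+P(w-p-q),\qquad y(w)=w-x(w).$$
Any two pairs satisfy $(x-x^*)^T(y-y^*)=0$, that is,
$$x^Ty=x^Ty^*+(x^*)^Ty-(x^*)^Ty^*.\tag{1}$$
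Thus $x^Ty$ is an affine function of the pair. In particular, its value at an average of pairs is the average of its values.

Let $\mu\in\{0,1\}$. We use $\mu=0$ for optimization and $\mu=1$ for finding a central point. The procedure works under the following assumption.

**(A)** There is a nonnegative pair $(x^*,y^*)$ with $x^*_jy^*_j=\mu$ for all $j$ and $\mathbf 1^T(x^*+y^*)\le8n$.

Consider the smoothing function of Chen and Harker [4],
$$\varphi(\xi,\zeta)=\tfrac12\Big(\xi+\zeta-\sqrt{(\xi-\zeta)^2+4\mu}\Big).$$
It is concave, and for $\mu=0$ it equals $\min\{\xi,\zeta\}$. The numbers $\xi-\varphi$ and $\zeta-\varphi$ are nonnegative and their product is $\mu$. Hence
$$(\xi+\zeta)\varphi=\xi\zeta-\mu+\varphi^2,\tag{2}$$
and
$$\varphi\ge-\lambda\quad\Longrightarrow\quad \xi+\lambda\ge0,\quad \zeta+\lambda\ge0,\quad(\xi+\lambda)(\zeta+\lambda)\ge\mu.\tag{3}$$
Since $|\xi-\zeta|\le\xi+\zeta-2\varphi$, we also have
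$$|\xi|+|\zeta|\le\xi+\zeta+2|\varphi|\quad\text{whenever }\xi+\zeta\ge0.\tag{4}$$

Given $\eta\in(0,1]$, the task of the basic procedure is to find a pair with
$$x^Ty\le(\mu+\eta)n,\qquad\varphi(x_j,y_j)\ge-\eta\quad\text{for all }j.\tag{5}$$

To see the idea, let $w$ move continuously according to $\dot w_j=-w_jf_j$, where $f_j=\varphi(x_j(w),y_j(w))$. By (2),
$$\frac{d}{dt}\mathbf 1^Tw=-(x^Ty-\mu n)-\|f\|^2.$$
If the time average of $f_j$ stays well below zero, then $w_j$ grows exponentially. So a bound on the potential $\mathbf 1^Tw$ leads to (5) for the average pair. The term $\|f\|^2$ is a reserve. It pays for holding $w_j$ fixed during a time of order $1/w_j$, provided that the accumulated change is small. The number of updates per unit of time is then governed by the sum of the components of $w$, and not by $n$ times the largest one.

### 2.2 Formal description and analysis of the basic procedure

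Set
$$M=\lceil16n\ln(16n)\rceil,\qquad h=\frac1{16M}.$$
Note that $M\ge55n$. Let $N$ be any integer between $16M\ln M/\eta$ and twice this number.

**Procedure 2.1** BASIC PROCEDURE

**Input:** $P$, $p$, $q$, and $\mu$ satisfying (A), and $\eta\in(0,1]$.
**Output:** A pair satisfying (5).

$w:=\mathbf 1$; $x:=x(w)$; $X:=\mathbf 0$; $Y:=\mathbf 0$; $\tau:=\mathbf 0$;
**for** $t=1,\dots,N$
  $X:=X+hx$; $Y:=Y+h(w-x)$; $\tau:=\tau+h\mathbf 1$;
  **for** each $j$ with $|X_j|+|Y_j|+\tau_j\ge\frac14$, *refresh* $j$ as follows:
    $\delta:=\frac12\Big(\sqrt{(X_j-Y_j)^2+4\mu\tau_j^2}-X_j-Y_j\Big)$;
    $d:=w_j(\delta+\delta^2)$;
    $w_j:=w_j+d$; $x:=x+dP\mathbf e_j$;
    $X_j:=0$; $Y_j:=0$; $\tau_j:=0$;
  **end**
**end**
Return the average of the $N$ pairs $(x,w-x)$ with which the iterations began.

**Remark.** We call the refreshes in this description *forced*. For use in Section 3, we also allow any other indices to be refreshed at the end of any iteration. A refresh multiplies $w_j$ by $1+\delta+\delta^2\ge\frac34$, so $w$ remains positive.

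Let $w^{(t)}$ be the vector $w$ at the beginning of iteration $t$. Let $(x^{(t)},y^{(t)})$ be its pair, and let $f^{(t)}_j=\varphi(x^{(t)}_j,y^{(t)}_j)$.

**Lemma 2.1** *Under (A), whatever additional refreshes are made, the output satisfies (5). Moreover,*
$$\mathbf 1^Tw^{(t)}\le\tfrac43M\quad\text{for all }t,\qquad h\sum_{t=1}^N\|f^{(t)}\|^2\le2M.\tag{6}$$

**Proof.** The first inequality in (6) is true for $t=1$. Assume that it is true for iterations $1,\dots,t$.

Let $w^*=x^*+y^*$. The vectors $x(w)-x^*$ and $y(w)-y^*$ are orthogonal projections of $w-w^*$. Therefore, in each of these iterations,
$$|x_j|+|y_j|+1\le w^*_j+2\|w-w^*\|+1\le\tfrac83M+24n+1\le4M.$$
So an iteration adds at most $\frac14$ to $|X_j|+|Y_j|+\tau_j$, and this sum has never exceeded $\frac12$.

Imagine that all indices are refreshed after iteration $t$, and let $\hat w$ be the resulting vector. For each $j$, the refreshes of $j$ divide the iterations $1,\dots,t$ into periods during which $w_j$ is constant.

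Consider one period. Let $\xi=X_j/\tau_j$ and $\zeta=Y_j/\tau_j$ be the averages of $x_j$ and $y_j$ over it, and let $\bar f=\varphi(\xi,\zeta)$. Then $\xi+\zeta=w_j$ and $\delta=-\tau_j\bar f$. The bound on the counters gives
$$\tau_jw_j=X_j+Y_j\le\tfrac12,\qquad|\delta|\le\tfrac12.$$
By (2), the change of $w_j$ at the end of the period is
$$d=-\tau_jw_j\bar f+(\tau_jw_j)\tau_j\bar f^2\le-\tau_j(\xi\zeta-\mu)-\tfrac12\tau_j\bar f^2.$$

In the next two formulas the sums run over the iterations of the period. Since $y_j-\zeta=-(x_j-\xi)$,
$$\tau_j\xi\zeta=h\sum x_jy_j+h\sum(x_j-\xi)^2.$$
The function $z\mapsto\varphi(z,w_j-z)$ has Lipschitz constant 1, so $f_j^2\le2\bar f^2+2(x_j-\xi)^2$. It follows that
$$d\le-h\sum(x_jy_j-\mu)-\tfrac14h\sum f_j^2.$$

Now add these inequalities over all periods and all $j$. Let $(\bar x,\bar y)$ be the average of the first $t$ pairs, and put
$$S=\mathbf 1^T\hat w,\qquad D=h\sum_{i=1}^t\|f^{(i)}\|^2.$$
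Using (1), we obtain
$$S+\tfrac14D\le n-th\,(\bar x^T\bar y-\mu n).\tag{7}$$

Next, $1+\delta+\delta^2\ge e^\delta$ for $|\delta|\le\frac12$. Hence $\ln\hat w_j$ is at least the sum of the values $\delta=-\tau_j\bar f$ over the periods of $j$. By the concavity of $\varphi$, this sum is at least $-th\,\varphi(\bar x_j,\bar y_j)$. Thus
$$\varphi(\bar x_j,\bar y_j)\ge-\lambda\quad\text{for all }j,\qquad\text{where }\lambda=\frac{\max\{0,\ln S\}}{th}.\tag{8}$$
By (3) and the inequality between the arithmetic and geometric means,
$$(\bar x_j+\lambda)y^*_j+x^*_j(\bar y_j+\lambda)\ge2\mu.$$
Summing over $j$ and applying (1) and (A), we get $\bar x^T\bar y-\mu n\ge-8n\lambda$. We substitute this into (7) and bound the logarithm by its tangent at $16n$:
$$S+\tfrac14D\le n+8n\max\{0,\ln S\}\le n+\tfrac12S+8n(\ln(16n)-1).$$
Therefore $S\le M$ and $D\le2M$. Since $w^{(t+1)}\le\frac43\hat w$, the induction is complete and (6) is proved.

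Finally, let $t=N$. Then $th\ge\ln M/\eta\ge1/\eta$. So (7) gives the first inequality in (5), and (8) gives the second. ∎

**Lemma 2.2** *Under (A), Procedure 2.1 runs in $O(n^2\log^2n/\eta)$ time.*

**Proof.** The number of forced refreshes is at most $4h\sum_t\sum_j(|x^{(t)}_j|+|y^{(t)}_j|+1)$. By (4), each term is at most $w^{(t)}_j+2+(f^{(t)}_j)^2$. By (6), the number is then at most
$$4hN\left(\tfrac43M+2n\right)+8M=O(N).$$
A refresh takes $O(n)$ time, and so does the rest of an iteration. It remains to note that $N=O(n\log^2n/\eta)$. ∎

### 2.3 Main algorithm

The preprocessing finds a central point.

**Lemma 2.3** *A 3-central point of $K$ can be found in $O(n^\omega\log\rho)$ time.*

**Proof.** We first show how to turn a 7-central point into a 2-central one. Rescale by the given point, and call the basic procedure with $p=\mathbf 1$, $q=\mathbf 0$, $\mu=1$, and $\eta=\frac1{10}$.

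To check (A), let $x^*$ maximize $\sum_j\ln x_j$ over $K$, and put $y^*_j=1/x^*_j$. The optimality condition is $y^*\in L^\perp$. Hence $\mathbf 1^Ty^*=(x^*)^Ty^*=n$, while $\mathbf 1^Tx^*\le7n$.

Let $(x,y)$ be the output. By (3) and (5), $g=(x+\eta\mathbf 1)/(1+\eta)$ is a positive point of $K$, and $1/g_j\le(1+\eta)(y_j+\eta)$. Every $z\in K$ satisfies $z^Ty=x^Ty$. Therefore
$$\sum_jz_j/g_j\le(1+\eta)(x^Ty+\eta\mathbf 1^Tz)\le(1+\eta)(1+8\eta)n<2n.$$

Now return to the original system and rescale it by $x^0$. For $\lambda\ge2n$, consider the following polytope in $n+1$ variables:
$$K_\lambda=\{(x,\theta)\mid x\in K,\ \mathbf 1^Tx+\theta=\lambda,\ \theta\ge0\}.$$
The point $(\mathbf 1,n)$ is 2-central in $K_{2n}$.

Suppose that $(g,\gamma)$ is 2-central in $K_\lambda$, and let $(x,\theta)\in K_{2\lambda}$. The point $x'=(x+2\cdot\mathbf 1)/3$ belongs to $K$, and $\mathbf 1^Tx'\le\lambda$. As $x\le3x'$,
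$$\sum_j\frac{x_j}{g_j}+\frac{\theta}{\gamma+\lambda}\le6(n+1)+2\le7(n+1).$$
So $(g,\gamma+\lambda)$ is 7-central in $K_{2\lambda}$. We turn it into a 2-central point as above, which takes $O(n^\omega+n^2\log^2n)=O(n^\omega)$ time.

After $O(\log\rho)$ doublings we have $\lambda\ge\rho n$, and every point of $K$ extends to a point of $K_\lambda$. The last $g$ then satisfies $\sum_jx_j/g_j\le2(n+1)\le3n$ on $K$. ∎

From now on the system is rescaled by this point $g$, and $P$ is its projection matrix. Thus $\mathbf 1\in K$, and $\mathbf 1^Tx\le3n$ on $K$. For an objective $c$, put
$$\nu=\max_{x\in K}c^T(x-\mathbf 1).$$
If $Pc=\mathbf 0$, then $c^Tx$ is constant on $K$ and $\mathbf 1$ is optimal. Otherwise we use the following algorithm, in which $u$ is an upper bound on $\nu$.

**Algorithm 2.1** MAIN ALGORITHM

**Input:** $P$, an objective $c$ with $Pc\ne\mathbf 0$, and $\varepsilon$.
**Output:** A point $\hat x\in K$ with $c^T(\hat x-\mathbf 1)\ge(1-\varepsilon)\nu$.

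$u:=4n\max_j|(Pc)_j|$;
**repeat** $\lceil\log_4(8n)\rceil$ times
  Call the BASIC PROCEDURE with $p=\mathbf 1$, $q=-nc/u$, $\mu=0$, $\eta=\frac1{16}$ to obtain $(x,y)$;
  $u:=c^T(x-\mathbf 1)+u/4$;
**end**
Make the same call with the current $u$ and $\eta=\varepsilon/9$ to obtain $(x,y)$;
Return $\hat x=(x+\eta\mathbf 1)/(1+\eta)$.

Initially $u\ge\nu$, because $c^T(x-\mathbf 1)=(Pc)^T(x-\mathbf 1)$ and $\sum_j|x_j-1|\le4n$ on $K$. The point $\mathbf 1+Pc/\|Pc\|$ is feasible, so $\nu\ge\|Pc\|>0$. Hence the initial value of $u$ is at most $4n\nu$.

Consider a call with $u\ge\nu$. Every pair satisfies
$$\frac nu\,c^T(x-\mathbf 1)=\mathbf 1^Ty-x^Ty.\tag{9}$$
By the duality theorem there is a nonnegative pair $(x^*,y^*)$ with $(x^*)^Ty^*=0$, where $x^*$ is optimal. By (9), $\mathbf 1^Ty^*=n\nu/u\le n$. So (A) holds. For the output $(x,y)$, conditions (5) and (9) give
$$\frac nu\,c^T(x^*-x)=x^Ty-(x^*)^Ty\le\eta n+3\eta n.$$
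Also, $(x+\eta\mathbf 1)/(1+\eta)$ is feasible. It follows that
$$\nu-4\eta u\le c^T(x-\mathbf 1)\le(1+\eta)\nu.\tag{10}$$

By (10), each pass through the loop replaces $u$ by a number between $\nu$ and $\frac{17}{16}\nu+\frac14u$. At the end of the loop, $u\le\frac{17}{12}\nu+\frac12\nu<2\nu$. For the last call, (10) yields
$$c^T(\hat x-\mathbf 1)\ge\frac{1-8\eta}{1+\eta}\,\nu\ge(1-\varepsilon)\nu.$$
In terms of the original variables, we have proved the following.

**Theorem 2.1** *Given $x^0$ and $\rho$, a deterministic preprocessing in $O(n^\omega\log\rho)$ time yields a point $g\in K$ and one projection matrix. After that, for any $c$ and $\varepsilon$, a point $\hat x\in K$ with*
$$c^T(\hat x-g)\ge(1-\varepsilon)\max_{x\in K}c^T(x-g)\tag{11}$$
*can be found deterministically in $O\big(n^2\log^2n\,(\log n+1/\varepsilon)\big)$ time.*

By an *$\varepsilon$-box* we mean an axis-parallel box containing $K$, each side of which is at most $1/(1-\varepsilon)$ times the corresponding side of the smallest such box. To construct one, apply (11) to the $2n$ objectives $\pm\mathbf e_k$. Then place each face at the distance $c^T(\hat x-g)/(1-\varepsilon)$ from $g$. Taking $\omega=3$, we obtain

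**Corollary 2.1** *Given $x^0$ and $\rho$, an $\varepsilon$-box can be found deterministically, without fast matrix multiplication, in $\tilde O(n^3/\varepsilon)+O(n^3\log\rho)$ time.*

## 3 Subcubic algorithms

Different objectives use the same matrix $P$, but they need its columns at different moments. We now reorganize the basic procedure so that most of its work consists of products with $P$ at fixed moments. These products can be computed for all objectives together. We then give a deterministic alternative and return to homogeneous systems.

### 3.1 Modified basic procedure

Let $\mu=0$, and let $s\le n$ be a positive integer. Choose $N$ divisible by $s$, and divide the iterations into *epochs* of $s$ iterations. At the end of every epoch, refresh all indices. This defines a deterministic process to which Lemma 2.1 applies. Throughout the process, $\tau_j\le sh<\frac1{800}$.

Only a few indices are active within an epoch. For a given epoch, put
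$$Z_j=h\sum\big(|x^{(t)}_j|+|y^{(t)}_j|\big),$$
where the sum runs over its iterations.

**Lemma 3.1** *Under (A), in every epoch $\sum_j\min\{1,Z_j^2\}\le2s$, and there are $O(s)$ forced refreshes.*

**Proof.** Let $a_j=h\sum w^{(t)}_j$ and $r_j=h\sum|f^{(t)}_j|$, with sums over the epoch. By (4), $Z_j\le a_j+2r_j$. By (6) and the Cauchy-Schwarz inequality,
$$\sum_ja_j\le sh\cdot\tfrac43M=\frac s{12},\qquad\sum_jr_j^2\le sh\cdot2M=\frac s8.$$
The first claim follows from $\min\{1,Z_j^2\}\le2a_j+8r_j^2$.

A forced refresh requires $|X_j|+|Y_j|\ge\frac15$. So index $j$ has at most $5Z_j$ forced refreshes, and none if $Z_j<\frac15$. Let $Z_j\ge\frac15$. Then either $Z_j\le2a_j$, or $r_j\ge Z_j/4\ge\frac1{20}$ and hence $Z_j\le80r_j^2$. Summing over these $j$ proves the second claim. ∎

We must find the active indices without inspecting all $n$ counters. For this we use a standard variant of the sketch of Charikar, Chen, and Farach-Colton [3]. Sketches are used in a similar way in the interior-point method of [15]. We include a proof for completeness.

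**Lemma 3.2** *Let $0<\pi\le\frac12$. There is a random matrix $\Phi$ with $n$ columns, and a decoding algorithm, with the following property. Fix any $v$ with $\sum_j\min\{1,v_j^2\}\le2s$. With probability at least $1-\pi$, decoding $\Phi v$ returns every $j$ with $|v_j|\ge\frac1{16}$ and no $j$ with $|v_j|<\frac1{64}$. Up to powers of $\log(n/\pi)$, the matrix has $O(s)$ rows and $O(1)$ nonzero entries per column, and decoding takes $O(s)$ time.*

**Proof.** Write the indices with $k=\lceil\log_2(n+1)\rceil$ binary digits. In one trial, assign to each index, independently and uniformly, one of $B$ buckets and a sign. For each bucket, store the signed sum of its entries $v_j$. For each of the $k$ positions, also store the part of this sum over the indices with digit 1 in that position.

If the total of a bucket is at least $\frac1{32}$ in absolute value, form the index whose digits are 1 exactly where the partial sums are at least $\frac1{32}$ in absolute value. Nominate this index if it belongs to the bucket.

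Fix $j$. Call the trial good if the other indices contribute less than $\frac1{64}$, in absolute value, to each of the $k+1$ sums of the bucket of $j$. At most $2s$ indices have $|v_i|>1$, and each falls into this bucket with probability $1/B$. The contribution of the remaining indices to any one sum has mean zero and variance at most $2s/B$. By Chebyshev's inequality, the trial is bad with probability at most
$$\frac{2s}B\big(1+64^2(k+1)\big).$$
This is at most $\frac14$ for some $B=O(s\log n)$.

In a good trial, $j$ is nominated if $|v_j|\ge\frac1{16}$ and is not nominated if $|v_j|<\frac1{64}$. Make $O(\log(n/\pi))$ independent trials, and return the indices nominated in more than half of them. Hoeffding's inequality and a union bound over $j$ complete the proof. ∎

We draw $\Phi$ and compute $\Phi P$ in advance. Within an epoch, let $v$ be the sum of the vectors $hx$ over the iterations made so far. The vectors $x$ and $v$ are not maintained. We keep $\Phi x$ and $\Phi v$, and the values $x_j,X_j,Y_j,\tau_j$ for $j$ in a set $J$. We also keep a list of triples $(t',i,d)$. Such a triple records that $d$ was added to $w_i$ at the end of iteration $t'$ of the epoch.

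Let $x'$ be the vector $x$ at the beginning of the epoch. In iteration $t$, an index $j$ not yet refreshed in this epoch has
$$x_j=x'_j+\sum dP_{ji},\quad X_j=v_j=h\Big(tx'_j+\sum(t-t')dP_{ji}\Big),\quad\tau_j=th,\quad Y_j=\tau_jw_j-X_j,\tag{12}$$
where the sums run over the list.

**Procedure 3.1** ONE EPOCH OF THE MODIFIED BASIC PROCEDURE

**Input:** The vector $w$ at the beginning of the epoch, all counters being zero.
**Output:** The vector $w$ at its end, and the average $\bar w$ of $w$ over its iterations.

Compute $x'=x(w)$ and $\Phi x'$; set $\Phi v:=\mathbf 0$ and start an empty list;
$J:=\{j\mid shw_j\ge\frac1{10}\}$;
**for** $t=1,\dots,s$
  $\Phi v:=\Phi v+h\Phi x$, and advance the counters of the indices in $J$;
  Decode $\Phi v$, and add each new index to $J$, computing its values by (12);
  Make the forced refreshes of the indices in $J$, updating $w$, $\Phi x$, the list, and $x_j$ for $j\in J$;
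**end**
Compute $\bar w$ from the list, and then $v=sh\,x(\bar w)$;
Obtain the counters of the indices outside $J$ from $v$, and refresh all indices.

Suppose that every decoding succeeds. If $j\notin J$ after the decoding in some iteration, then
$$|X_j|+|Y_j|+\tau_j\le2|v_j|+\tau_jw_j+\tau_j<\tfrac18+\tfrac1{10}+\tfrac1{800}<\tfrac14.$$
So no forced refresh is missed, and Procedure 3.1 reproduces the deterministic process exactly.

The vectors $v$ of that process do not depend on $\Phi$. They satisfy $|v_j|\le Z_j$, so Lemmas 3.1 and 3.2 apply to each of them. Take $\pi=1/(4nN)$. Then, with probability at least $\frac12$, the decoding succeeds on all vectors $v$ of $2n$ given calls.

In this event we can bound the work. By (6), the initial set $J$ has at most $s$ elements. Every index added later has $Z_j\ge\frac1{64}$. Hence, by Lemma 3.1, both $J$ and the list have $O(s)$ elements. Each decoding, each addition to $J$, and each forced refresh takes $\tilde O(s)$ time. An epoch therefore needs two products of $P$ with a vector, and $\tilde O(s^2+n)$ other operations. The matrix $\Phi P$ is computed once, in $\tilde O(n^2)$ time.

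**Theorem 3.1** *After the preprocessing of Theorem 2.1, points satisfying (11) for any $2n$ given objectives can be found in expected time $\tilde O(n^{(3+\omega)/2}/\varepsilon)$. The result is always correct. In particular, given $x^0$ and $\rho$, an $\varepsilon$-box can be found in expected time*
$$\tilde O(n^{(3+\omega)/2}/\varepsilon)+O(n^\omega\log\rho).$$

**Proof.** Compute all the vectors $Pc$ by one matrix multiplication. Run Algorithm 2.1 for all objectives simultaneously, using the modified procedure with $s=\lceil n^{(\omega-1)/2}\rceil$. Corresponding calls have the same $\eta$ and $N$, so their epochs can be synchronized.

In one epoch, all products with $P$ together amount to two multiplications of $P$ by a matrix with at most $2n$ columns. The other work is $\tilde O(ns^2+n^2)$. Thus an epoch costs $\tilde O(n^\omega)$ for all objectives together. A round of calls has $N/s=\tilde O(n^{(3-\omega)/2}/\eta)$ epochs, and there are $O(\log n)$ rounds.

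We stop a round if it exceeds the time bound for the successful case. Otherwise, for each objective we form the pair of the overall average of $w$, and test (5). If the round was stopped or a test fails, we repeat the round with a new $\Phi$. The expected number of attempts is at most two. The analysis of Algorithm 2.1 uses only (5), so an accepted result is correct. ∎

### 3.2 Rescaling by the box

Let $\sigma_k=\max_{x\in K}x_k$. We now approximate these numbers without randomization. The idea is to rescale by the geometric mean of a central point and the vector $\sigma$. After this rescaling, the primal and dual solutions of all $n$ programs are short in the Euclidean norm.

**Lemma 3.3** *Suppose that $\mathbf 1$ is 3-central, and that we know numbers $u_j$ with $\sigma_j\le u_j\le6\sigma_j$. Then all $\sigma_k$ can be found deterministically with relative error $\varepsilon$ in $O(n^{\omega+1/2}/\varepsilon)$ time.*

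**Proof.** Fix $k$, and let $c=\sqrt n\,\mathbf e_k/u_k$, $p=\mathbf 1$, and $q=-c$. Let $(x^*,y^*)$ be a nonnegative pair with $(x^*)^Ty^*=0$. For every $x\in\mathbf 1+L$,
$$x^Ty^*=c^T(x^*-x)=\sqrt n\,(\sigma_k-x_k)/u_k.\tag{13}$$
On $K$ this is at most $\sqrt n$. Hence $\mathbf 1^Ty^*\le\sqrt n$, and $\sigma_jy^*_j\le\sqrt n$ for all $j$. Consequently,
$$\sum_j(x^*_j)^2/u_j\le\mathbf 1^Tx^*\le3n,\qquad\sum_ju_j(y^*_j)^2\le6\sqrt n\;\mathbf 1^Ty^*\le6n.$$

Pass to the coordinates $x_j/\sqrt{u_j}$ and $y_j\sqrt{u_j}$. This preserves the products $x^Ty$, and the two subspaces remain orthogonal complements. The new projection matrix does not depend on $k$. In the new coordinates, $w^*=x^*+y^*$ satisfies $\|w^*\|^2\le9n$.

Apply the Peaceman-Rachford iteration [10]:
$$w^{(0)}=\mathbf 0,\qquad w^{(t+1)}=\big|x(w^{(t)})-y(w^{(t)})\big|,$$
where the absolute value is taken componentwise. The map $w\mapsto x(w)-y(w)$ is an isometry. So the iteration does not increase distances, and it fixes $w^*$. Thus $\|w^{(T)}\|\le2\|w^*\|$ for every $T$. The pair $(x,y)$ of $w^{(t)}$ satisfies
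$$4x^Ty=\|w^{(t)}\|^2-\|w^{(t+1)}\|^2,\qquad2\min\{x_j,y_j\}=w^{(t)}_j-w^{(t+1)}_j.$$
Let $(\bar x,\bar y)$ be the average of the pairs for $t=0,\dots,T-1$. Summing these identities gives
$$\bar x^T\bar y\le0,\qquad\bar x\ge-\frac{w^{(T)}}{2T},\qquad\bar y\ge-\frac{w^{(T)}}{2T}.$$
So each of $\bar x^Ty^*$ and $(x^*)^T\bar y$ is at least $-9n/T$. By (1), their sum is nonpositive. Hence $|\bar x^Ty^*|\le9n/T$.

Returning to the old coordinates, we see from (13) that $|\sigma_k-\bar x_k|\le54\sqrt n\,\sigma_k/T$. It suffices to take $T=\lceil54\sqrt n/\varepsilon\rceil$. One iteration for all $k$ together is a multiplication of $n\times n$ matrices. ∎

The lemma needs a rough box in order to find an accurate one. We obtain the rough box by letting the polytope grow.

**Theorem 3.2** *Given $x^0$ and $\rho$, the maxima of all $n$ variables over $K$ can be found deterministically with relative error $\varepsilon$ in time*
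$$O\big(n^{\omega+1/2}(\log n+1/\varepsilon)+n^\omega\log\rho\big).$$

**Proof.** Rescale by the point of Lemma 2.3. For $\lambda\ge2$, consider the following polytope in $2n$ variables:
$$Q_\lambda=\{(x,x')\mid x\in K,\ x+(\lambda-1)x'=\lambda\mathbf 1,\ x'\ge\mathbf 0\}.$$
It contains the vector of ones, and the maximum of each $x'_j$ lies in $[1,2]$. The sum of all variables is at most $5n$, so the vector of ones is 3-central. For the variables $x'_j$ we can always use the bound 2 in Lemma 3.3.

Let $\sigma_j(\lambda)$ be the maximum of $x_j$ over $Q_\lambda$. If $x\in K$ and $x\le2\lambda\mathbf 1$, then $(x+2\cdot\mathbf 1)/3$ lies in $K$ and is at most $\lambda\mathbf 1$. Therefore
$$\sigma_j(\lambda)\le\sigma_j(2\lambda)\le3\sigma_j(\lambda).$$

For $\lambda=2$ we can take $u_j=2$. Given valid numbers $u_j$ for $Q_\lambda$, apply Lemma 3.3 with relative error $\frac13$, and multiply the estimates by $\frac92$. The results lie between $3\sigma_j(\lambda)$ and $6\sigma_j(\lambda)$, so they are valid numbers $u_j$ for $Q_{2\lambda}$.

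After $O(\log n)$ doublings we have $\lambda\ge3n$, and then $\sigma_j(\lambda)=\sigma_j$. A last application of Lemma 3.3 gives the required accuracy. ∎

### 3.3 Homogeneous systems in the unit cube

We return to the box of [5]. Let $\sigma_k$ now be the maximum of $x_k$ subject to $Ax=\mathbf 0$, $\mathbf 0\le x\le\mathbf 1$. Since $\mathbf 0$ is feasible, the smallest box is $[0,\sigma_1]\times\dots\times[0,\sigma_n]$. We introduce slack variables for the upper bounds and apply Theorem 3.1.

**Corollary 3.1** *Suppose that a solution of $Ax=\mathbf 0$ with all components in $[1/\rho,1/2]$ is given. Then numbers $u_k$ with $\sigma_k\le u_k\le\sigma_k/(1-\varepsilon)$ for all $k$ can be found in expected time $\tilde O(n^{(3+\omega)/2}/\varepsilon)+O(n^\omega\log\rho)$.*

If the system is rescaled by $u$, all its solutions in the unit cube stay in the cube, and every variable reaches at least $1-\varepsilon$ at one of them. For $\varepsilon<\frac12$, no further column can be halved by the rule of [5].

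## 4 Remarks on implementation

Apart from computing projection matrices, the algorithm of Section 2 uses only vector operations and matrix-vector products. For $\mu=0$ the formula for $\delta$ reduces to $-\min\{X_j,Y_j\}$, so Algorithm 2.1 needs no square roots. A call can be stopped as soon as the current average satisfies (5), and this test takes $O(n)$ time. Our bounds count exact operations. We have not analyzed rounding errors or the sizes of the numbers, and we have made no computational experiments.

The dependence on $1/\varepsilon$ is linear, whereas it is logarithmic for interior-point methods. Theorem 3.1 therefore improves on separate solution of the programs only when $1/\varepsilon$ is below $n^{(\omega-1)/2}$, up to logarithmic factors. We do not know whether the exact box can be found in subcubic time, or whether $\tilde O(n^\omega)$ operations suffice for fixed $\varepsilon$.
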